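# When Does the $S_p$ Criterion Enter the Right Number of Variables?

Claude

*Autonomous unpublished manuscript*

Breiman and Freedman proved that the $S_p$ criterion is asymptotically optimal for prediction when all variables are Gaussian. Here normality is replaced by one condition on the space spanned by the regressors: the squares of its unit vectors are uniformly integrable. The condition is necessary and sufficient for optimality to hold in every basis of that space, and the worst-case inefficiency is found when it fails. For centered, independent and identically distributed regressors, finite variances of the regressors and the error are enough. The unconditional version conjectured by Ing and Wei is also proved.

KEY WORDS: Regression; Random design; Prediction error; Asymptotic efficiency; Uniform integrability.

## 1. INTRODUCTION

Let

$$Y=f+\epsilon,\qquad f=\sum_{j=1}^\infty\beta_jX_j, \tag{1.1}$$

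with convergence in $L_2$. The $X_j$ are square integrable and linearly independent in $L_2$; otherwise their joint law is arbitrary and unknown. The error $\epsilon$ is independent of them, with mean $0$ and variance $\sigma^2\in(0,\infty)$. Write $\|\cdot\|$ for the $L_2$ norm, $\mathcal H$ for the closed span of the $X_j$, and $Z_1,Z_2,\dots$ for their Gram–Schmidt orthonormalization. Let $f_p$ be the projection of $f$ on $X_1,\dots,X_p$, and put $\sigma_p=\|f-f_p\|$.

From $n$ independent copies of $(Y,X_1,X_2,\dots)$, fit the first $p$ regressors by least squares, and call the fit $\hat f_p\in\mathcal H$. If the solution is not unique, any measurable choice will do. For a new observation, the conditional and unconditional mean squared prediction errors are

$$M_{np}=\sigma^2+\|\hat f_p-f\|^2,\qquad U_{np}=E\{M_{np}\}.$$

Let $\tilde p$ and $p^*$ minimize $M_{np}$ and $U_{np}$, respectively, over $1\le p\le n$. Neither can be computed from the data.

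*The $S_p$ Criterion.* With $Q_p$ the residual sum of squares, take $\hat p$ to be the least minimizer, over $1\le p\le n/2$, of

$$\hat U_{np}=\frac{Q_p}{n-p}\Big(1+\frac p{n-1-p}\Big). \tag{1.2}$$

The benchmark will be

$$r_n=\min_{p\ge1}\,(\sigma_p^2+\sigma^2p/n). \tag{1.3}$$

Suppose all variables are centered and jointly Gaussian, and $\sigma_p>0$ for all $p$. Theorems 1.1 and 1.2 of Breiman and Freedman (1983) then show that $M_{n\hat p}-\sigma^2$, $M_{n\tilde p}-\sigma^2$ and $U_{np^*}-\sigma^2$ are all asymptotic to $r_n$, the first two in probability. They leave the non-Gaussian case open. Ing and Wei (2005, Sec. 6) conjecture that an unconditional version holds without normality, if the laws of the regressors and the error are suitably smooth.

The answer to the first question depends on the number

$$\eta=\eta(\mathcal H)=\lim_{K\to\infty}\ \sup_{g\in\mathcal H,\ \|g\|=1}E\{g^2;\ g^2>K\}. \tag{1.4}$$

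Thus $0\le\eta\le1$, and $\eta=0$ means that the squares of the unit vectors of $\mathcal H$ are uniformly integrable. Either one of two side conditions will be used:

$$E\{\epsilon^2\log(1+\epsilon^2)\}<\infty, \tag{1.5}$$

$$Z_1,Z_2,\dots\text{ is a strictly stationary sequence.} \tag{1.6}$$

**Theorem 1.1.** Suppose $\eta=0$, and $\sigma_p>0$ for every $p$. Then, in probability,

(a) $(M_{n\tilde p}-\sigma^2)/r_n\to1$;

(b) $(M_{n\hat p}-\sigma^2)/r_n\to1$, provided (1.5) or (1.6) holds.

*Example.* If the unit sphere of $\mathcal H$ is bounded in $L_q$ for some $q>2$, then $\eta=0$. This covers Gaussian and log-concave regressors with any covariance structure. Also, $\eta=0$ if the $Z_j$ are martingale differences with uniformly integrable squares (Lemma 2.9). In particular, the $X_j$ may be independent and identically distributed with mean $0$, or multivariate $t$ with more than two degrees of freedom. In those two cases (1.6) holds, so the theorem needs only the second moments that define the problem. Discrete regressors and singular design matrices are allowed.

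The condition $\eta=0$ cannot be relaxed. In the next theorem, $1/0=\infty$.

**Theorem 1.2.** Let $\mathcal H$ be any separable, infinite-dimensional closed subspace of $L_2$ with $\eta>0$. Let the error have any law satisfying (1.5).

(a) Suppose $1<\kappa<1/(1-\eta)$. There are an orthonormal basis $\{X_j\}$ of $\mathcal H$, coefficients with $\sigma_p>0$ for every $p$, and a sequence of sample sizes along which

$$P\{M_{n\hat p}-\sigma^2>\kappa\max(r_n,\ M_{n\tilde p}-\sigma^2)\}\to1.$$

(b) Suppose $\kappa>1/(1-\eta)$. In every model (1.1) with span $\mathcal H$ and all $\sigma_p>0$,

$$\limsup_n P\{M_{n\hat p}-\sigma^2>\kappa r_n\}\le\frac1{\kappa(1-\eta)}<1 .$$

**Corollary 1.1.** Assume (1.5). The ratio $(M_{n\hat p}-\sigma^2)/(M_{n\tilde p}-\sigma^2)$ tends to $1$ in probability, in every model with span $\mathcal H$ and all $\sigma_p>0$, if and only if $\eta(\mathcal H)=0$.

Informally, a fraction $\eta$ of the mean square of a regressor can come from an event too rare to appear in the sample. The criterion then underrates that regressor, while the prediction error counts it in full. The necessity concerns the space: when $\eta>0$, particular bases may still behave well.

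The last theorem settles the conjecture of Ing and Wei. It requires no smoothness of the error law, and no further moments of the regressors.

**Theorem 1.3.** Suppose $\eta=0$, $\sigma_p>0$ for every $p$, and $E\epsilon^4<\infty$. Suppose also that, for some positive $C_0$ and $\alpha$,

$$P\{|g|\le t\}\le C_0t^\alpha\quad\text{for all }t>0\text{ and all unit }g\in\mathcal H. \tag{1.7}$$

Then

$$\frac{E\{M_{n\hat p}\}-\sigma^2}{r_n}\to1\qquad\text{and}\qquad\frac{U_{np^*}-\sigma^2}{r_n}\to1 .$$

The smoothness that Ing and Wei suggest is a uniform Hölder condition on distribution functions. For independent $Z_j$, it implies (1.7). Indeed, the concentration function of $\sum a_jZ_j$, with $\sum a_j^2=1$, is at most an absolute constant times the supremum of those of the $Z_j$ (Rudelson and Vershynin 2015).

All these results also hold for AIC, final prediction error and generalized cross-validation, minimized over $1\le p\le n/2$; see (2.4). The restriction $\sigma_p>0$ is needed even for Gaussian data, as Breiman and Freedman point out. If it fails, the other hypotheses of Theorem 1.1(b) still give $M_{n\hat p}-\sigma^2=O_P(1/n)$.

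The Gaussian proof approximates $M_{np}$ and $Q_p$ from both sides, uniformly in $p$, using exact chi-squared laws. The proof here uses one-sided estimates, and never bounds the largest eigenvalue of the sample Gram matrix. The smallest eigenvalue, with $f$ adjoined to the regressors, converts the in-sample error of the selected fit into an upper bound on its prediction error. The matching lower bound uses only the bulk of the spectrum.

The closest earlier work keeps the Gaussian assumption. Leeb (2008) treats $S_p$ and generalized cross-validation with very many candidate models. Verzelen (2010) gives finite-sample oracle inequalities, and proves asymptotic optimality of the final prediction error criterion under conditions on the decay of $\sigma_p$.

For non-Gaussian random designs, Baraud (2002) bounds the risk of a modified estimator up to a constant factor. Arlot and Massart (2009), Saumard (2013), and Navarro and Saumard (2017) obtain leading constant one for other penalties, using histograms, piecewise polynomials or localized bases. They allow heteroscedastic errors, and their results neither contain nor follow from those here. Ding et al. (2020) prove efficiency of a Takeuchi-type criterion for general losses, under regularity conditions.

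Shibata (1981), Li (1987) and Shao (1997) measure loss at the observed design points, where the obstruction in Theorem 1.2 does not arise. So does Peng (2025), who treats Mallows averaging with four error moments. For autoregressions, Jirak and Köstenberger (2024) prove efficiency under weak dependence, with more than eight moments and orders $o(\sqrt n)$.

Several tools are borrowed. Lemma 2.1 is a standard kind of lower bound; see Yaskov (2014), Koltchinskii and Mendelson (2015), and Oliveira (2016), who also uses it for least squares. Lemma 2.2 follows the distance-to-subspace argument of Tao and Vu (2010). Lemma 2.4 is the Rademacher–Menshov method, and Lemma 2.5 is the comparison familiar from the fixed-design papers. The number $\eta$ is the modulus of uniform integrability from Banach space theory, and the splitting in Lemma 2.7 goes back to Kadec and Pełczyński (1962). A bound like Lemma 2.8 is due to Mourtada (2022), for dimension a small fraction of $n$; see also Yaskov (2016).

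## 2. PROOFS

Rescale so that $\sigma=1$. The fits depend only on the spans of the regressors, so we work with the $Z_j$. Positive constants $C,c$ may change from line to line, but do not depend on $n$ or $p$. "The design" means the sample values of all the regressors.

For $g\in\mathcal H$, write $\mathbf g\in\mathbb R^n$ for its vector of sample values, and $|\cdot|$ for Euclidean length. Let $H_p$ project onto the span of $\mathbf Z_1,\dots,\mathbf Z_p$, and let $G_p$ be the Gram matrix $(\langle\mathbf Z_j,\mathbf Z_l\rangle/n)_{j,l\le p}$. Put

$$\delta_p=f-f_p,\qquad L_p=\|\hat f_p-f\|^2=M_{np}-1,$$

$$B_p=|(I-H_p)\mathbf f|^2,\qquad W_p=|H_p\boldsymbol\epsilon|^2,\qquad D_p=\langle\boldsymbol\epsilon,(I-H_p)\mathbf f\rangle .$$

Then

$$Q_p=|\boldsymbol\epsilon|^2-W_p+B_p+2D_p,\qquad|\hat{\mathbf f}_p-\mathbf f|^2=B_p+W_p,\qquad B_p\le|\boldsymbol\delta_p|^2. \tag{2.1}$$

The following weak law is proved by truncation. If the sequence $\xi_n$ is uniformly integrable, and $\bar\xi_n$ is the average of $n$ independent copies of $\xi_n$, then

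$$E|\bar\xi_n-E\xi_n|\to0. \tag{2.2}$$

The criterion can be written

$$\hat U_{np}=Q_p/(n-u_p),\qquad u_p=p\Big(2-\frac{p-1}{n-1}\Big). \tag{2.3}$$

We use only that $u_p<n$ and

$$p\max(5/4,\ 2-2p/n)\le u_p\le2p\qquad\text{for }1\le p\le n/2. \tag{2.4}$$

The other three criteria correspond to $u_p=n(1-e^{-2p/n})$, $2pn/(n+p)$ and $p(2-p/n)$, which have the same properties.

**Lemma 2.1.** For each $\theta>0$ there is a $\gamma>0$ with this property. If $V_n\subset\mathcal H$ are nonrandom subspaces of dimension at most $\gamma n$, then with probability tending to one,

$$|\mathbf g|^2/n\ge(1-\eta-\theta)\|g\|^2\quad\text{for all }g\in V_n.$$

*Proof.* Choose $K$ so that $\phi(x)=\min(x^2,K)$ satisfies $E\phi(g)\ge1-\eta-\theta/2$ for all unit $g\in\mathcal H$. Let $S$ be the supremum of $E\phi(g)-n^{-1}\sum_i\phi(g_i)$ over unit $g\in V_n$. The function $\phi$ is $2\sqrt K$-Lipschitz. With independent random signs $s_i$, symmetrization and contraction (Ledoux and Talagrand 1991, Ch. 4) give

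$$ES\le4\sqrt K\,E\sup_g\frac1n\sum_is_ig_i\le4\sqrt{K\gamma}.$$

This is at most $\theta/4$ for small $\gamma$. Changing one observation changes $S$ by at most $K/n$, so $\operatorname{var}S\le K^2/n$. Hence $P\{S>\theta/2\}\to0$. ∎

**Lemma 2.2.** Fix $0<\theta<1$. For every nonrandom orthogonal projection $\Pi$ of rank $d$ and every $a\in\mathbb R^n$,

$$P\{|\Pi(\boldsymbol\epsilon+a)|^2\le(1-\theta)d\}\le Ce^{-cd},$$

where $C,c$ depend only on $\theta$ and the law of $\epsilon$.

*Proof.* Put $t=\theta/4$. Choose $K$ with $P\{|\epsilon|>K\}\le t/2$ and $\operatorname{var}(\epsilon\mid|\epsilon|\le K)\ge1-t$. Let $J=\{i:|\epsilon_i|>K\}$. Since $\sum\Pi_{ii}^2\le\sum\Pi_{ii}=d$, Hoeffding's inequality gives $\sum_{i\in J}\Pi_{ii}\le td$, except with probability $e^{-t^2d/2}$.

Condition on such a $J$ and on $\{\epsilon_i:i\in J\}$. Then $F=|\Pi(\boldsymbol\epsilon+a)|$ satisfies

$$EF^2\ge(1-t)\sum_{i\notin J}\Pi_{ii}\ge(1-t)^2d.$$

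Also, $F$ is a convex 1-Lipschitz function of independent variables in $[-K,K]$. For such a function, with median $m$, Talagrand (1996) shows that $P\{|F-m|\ge x\}\le4e^{-x^2/(16K^2)}$. Thus $E(F-m)^2\le64K^2$, and $m\ge(1-t)\sqrt d-8K$. Because $\sqrt{1-\theta}\le1-2t$, the event in the lemma forces $m-F\ge t\sqrt d-8K$. A second use of Talagrand's inequality finishes the proof. ∎

**Lemma 2.3.** (a) If $p=p_n\to\infty$ is nonrandom, then $W_p\le(1+o_P(1))p$.

(b) Assume (1.5), or assume (1.6) and $\eta=0$. For each $\theta>0$,

$$\max_{p\le n}\,(W_p-(1+\theta)p)_+=O_P(1).$$

(c) If $E\epsilon^4<\infty$, that maximum has bounded expectation.

*Proof. Claim (a).* Put $w=\epsilon^2$ and $\tau(x)=E\{w;w>x\}$. Let $h_{il}$ be the entries of $H_p$, and let

$$T_p=\sum_ih_{ii}w_i1\{w_i>\sqrt p\}.$$

Given the design, $W_p-T_p$ has mean at most $p$. Its off-diagonal part has variance $2\sum_{i\ne l}h_{il}^2\le2p$. Its diagonal part has variance at most $\sqrt p\sum h_{ii}^2\le p^{3/2}$. So for $t>0$,

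$$P\{W_p-T_p>(1+t)p\}\le\frac6{t^2\sqrt p},\qquad P\{T_p>tp\}\le\frac{\tau(\sqrt p)}t. \tag{2.5}$$

Both bounds tend to zero.

*Claim (b).* Fix $0<t<1$ with $(1+t)^3\le1+\theta$, and let $q_l=\lceil(1+t)^l\rceil$. For any $l_0$ and $p$, there is an $l\ge l_0$ with

$$p\le q_l\le(1+t)p+q_{l_0}. \tag{2.6}$$

Since $W_p$ increases with $p$, it suffices to show that

$$\lim_{l_0\to\infty}\limsup_nP\{W_{q_l}>(1+2t)q_l\text{ for some }l\ge l_0\text{ with }q_l\le3n\}=0 .$$

The first bound in (2.5) is summable along the $q_l$. Under (1.5) so is the second, because $\sum_l\tau(\sqrt{q_l})\le CE\{w\log(2+w)\}$.

Now assume (1.6) and $\eta=0$. By Lemma 2.1 there is a $\gamma>0$ such that, with probability tending to one, $G_q\ge\frac12I$ for all $q\le\gamma n$. On that event, the $i$th diagonal entry of $H_q$ is at most $(2/n)\sum_{j\le q}Z_{ij}^2$. So with $K=\sqrt{q_{l_0}}$ and $q_{l_0}\le q\le\gamma n$,

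$$T_q\le2\sum_{j\le q}\xi_j,\qquad\text{where }\ \xi_j=\frac1n\sum_iZ_{ij}^2w_i1\{w_i>K\}.$$

The $\xi_j$ are nonnegative and stationary in $j$, with mean $\tau(K)$. The maximal ergodic inequality gives

$$P\Big\{\sup_q\frac1q\sum_{j\le q}\xi_j>\frac t2\Big\}\le\frac{2\tau(K)}t,$$

which is small for large $l_0$. The number of $l$ with $\gamma n<q_l\le3n$ is bounded, and (2.5) handles these.

*Claim (c).* For $q=q_l$, let $\epsilon'$ be the centered version of $\epsilon1\{w\le q\}$, and $\epsilon''=\epsilon-\epsilon'$. Then

$$W_q\le(1+t)|H_q\boldsymbol\epsilon'|^2+(1+1/t)|H_q\boldsymbol\epsilon''|^2 .$$

Given the design, the two squared lengths have means at most $q$ and $q\tau(q)$. For a symmetric matrix $A$ and a vector $x$ of independent, identically distributed centered variables, Bai and Silverstein (1998, Lemma 2.7) give

$$E(x^TAx-Ex^TAx)^4\le C\{(Ex_1^4\operatorname{tr}A^2)^2+Ex_1^8\operatorname{tr}A^4\}.$$

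Apply this to $H_q$ and $\boldsymbol\epsilon'$, and use $(y-tq)_+\le y^4/(tq)^3$. The result is

$$E(W_q-(1+t)^2q)_+\le C\big[q^{-1}+q^{-2}E\{w^4;w\le q\}+q\tau(q)\big].$$

Now $\sum_{l:q_l\ge w}q_l^{-2}\le Cw^{-2}$ and $\sum_{l:q_l<w}q_l\le Cw$. So the sum of the bounds over $l$ is at most $C(1+Ew^2)$. Finish by (2.6) with $l_0=0$. ∎

**Lemma 2.4.** Let $\Gamma=\max_{1\le p\le n}|D_p|/(B_p+p)^{3/4}$. Then $E\Gamma^2\le C$. If $E\epsilon^4<\infty$, then $E\Gamma^4\le C$.

*Proof.* Take $a=2$ or $4$ accordingly, and condition on the design. For fixed $v$, we have $E|\langle\boldsymbol\epsilon,v\rangle|^a\le C|v|^a$. The projections are nested, so for $p<q$,

$$E|D_p|^a\le CB_p^{a/2},\qquad E|D_p-D_q|^a\le C(B_p-B_q)^{a/2}.$$

The set $I_l=\{1\le p\le n:\ p\le2^l,\ B_p\le2^l\}$ is an interval of at most $2^l$ integers. For $0\le j<l$, consider the increments of $D$ over consecutive steps of length $2^j$ within $I_l$, starting at its left end. The corresponding decrements of $B$ sum to at most $2^l$. Hence the $a$th moments of these increments sum to at most $C2^{la/2}$.

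Each $D_p$ with $p\in I_l$ is the value at the left end plus at most one increment for each $j$. Therefore $\max_{I_l}|D_p|$ has $L_a$ norm at most $C(l+1)2^{l/2}$. Every $p$ satisfies $2^{l-1}\le B_p+p<2^l$ for some $l\ge1$, and then $p\in I_l$. So the $L_a$ norm of $\Gamma$ is at most $C\sum_l(l+1)2^{-l/4}$. ∎

For $\theta>0$, let $\Delta_\theta$ be the least nonnegative number such that

$$W_p\le(1+\theta)p+\Delta_\theta,\qquad2|D_p|\le\theta(B_p+p)+\Delta_\theta\qquad\text{for }1\le p\le n. \tag{2.7}$$

Young's inequality gives $2\Gamma x^{3/4}\le\theta x+C_\theta\Gamma^4$. Thus $\Delta_\theta=O_P(1)$ under the hypotheses of Lemma 2.3(b), and $E\Delta_\theta=O(1)$ if $E\epsilon^4<\infty$.

Next, fix $1\le k\le n/2$ and put $s=\hat U_{nk}$. Since $\hat U_{n\hat p}\le s$, (2.3) gives

$$Q_{\hat p}+su_{\hat p}\le ns=Q_k+su_k.$$

By (2.1), (2.4) and (2.7), on the event $s\ge1-\theta$,

$$(1-\theta)B_{\hat p}+u_{\hat p}-(1+4\theta)\hat p\ \le\ B_k+2D_k-W_k+2sk+2\Delta_\theta. \tag{2.8}$$

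When $\theta=1/20$, the left side is at least $(B_{\hat p}+\hat p)/20$.

**Lemma 2.5.** Assume the hypotheses of Lemma 2.3(b). Let $N=N_n$ and $k=k_n\ge1$ be nonrandom, with $N\to\infty$ and $N/n\to0$. Suppose

$$B_k+k=O_P(N),\qquad W_k\ge k-o_P(N).$$

Then

$$B_{\hat p}+\hat p\le B_k+k+o_P(N),\qquad W_{\hat p}\le\hat p+o_P(N).$$

The same holds along any subsequence of sample sizes.

*Proof.* Lemma 2.4 gives $D_k=o_P(N)$, and $EW_k\le k$. So $s\to1$ in probability, by (2.1) and the law of large numbers. The right side of (2.8) is therefore at most $B_k+k+o_P(N)$.

Taking $\theta=1/20$ shows that $B_{\hat p}+\hat p=O_P(N)$. Then (2.4) gives $u_{\hat p}\ge2\hat p-o_P(N)$. Returning to (2.8), for every $\theta>0$,

$$B_{\hat p}+\hat p\le B_k+k+4\theta(B_{\hat p}+\hat p)+o_P(N).$$

As $\theta$ is arbitrary, the first assertion follows. The second comes from (2.7) in the same way. ∎

The next lemma bounds the loss from below, simultaneously for all $p$.

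**Lemma 2.6.** Suppose $\eta=0$, and that $N=nr_n$ satisfies $N\to\infty$ and $N/n\to0$. Then

$$\min_{1\le p\le n}nL_p\ge(1-o_P(1))N.$$

*Proof.* Consider the left singular vectors of the matrix $(\mathbf Z_1,\dots,\mathbf Z_p)$. Let $\Pi_{p,x}$ project onto those belonging to eigenvalues of $G_p$ in $(0,x]$. For $g$ in the span of $Z_1,\dots,Z_p$, we have $|\Pi_{p,x}\mathbf g|^2\le nx\|g\|^2$. Take $g=\hat f_p-f_p$, whose sample vector is $H_p(\boldsymbol\epsilon+\boldsymbol\delta_p)$. This gives

$$nL_p\ge n\sigma_p^2+|\Pi_{p,x}(\boldsymbol\epsilon+\boldsymbol\delta_p)|^2/x. \tag{2.9}$$

By (1.3), $n\sigma_p^2+p\ge N$ for all $p$. Fix $0<\theta<1/2$ and $A>1$, and divide the values of $p$ into three ranges.

First, if $p\le2\theta N$, then $nL_p\ge n\sigma_p^2\ge(1-2\theta)N$.

Second, let $2\theta N<p\le q=\lfloor AN\rfloor$. The eigenvalues $\lambda_j$ of $G_q$ satisfy $E\sum\lambda_j=q$. By Lemma 2.1 and bounded convergence,

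$$E\sum_j(\lambda_j-1)_+=E\sum_j(1-\lambda_j)_+\le qE(1-\lambda_{\min})_+=o(N).$$

So, with probability tending to one, $G_q$ is nonsingular and has at most $\theta N$ eigenvalues above $1+\theta$. By interlacing, the same is then true of every $G_p$ with $p\le q$. Hence $\Pi_{p,1+\theta}$ has rank at least $p-\theta N\ge\theta N$.

Apply Lemma 2.2 conditionally on the design. The exceptional probabilities total at most $Cqe^{-c\theta N}$, which tends to zero. Off the exceptional events, (2.9) gives, throughout this range,

$$nL_p\ge n\sigma_p^2+\frac{1-\theta}{1+\theta}(p-\theta N)\ge\frac{(1-\theta)^2}{1+\theta}N .$$

Third, let $AN<p\le n$. Put

$$\Lambda=N^{1/2}\sum_{j\ge1}\max(j,N)^{-3/2}\,|\mathbf Z_j|^2/n .$$

Then $E\Lambda\le3$, and $\operatorname{tr}G_p\le\Lambda p^{3/2}N^{-1/2}$ in this range. By Lemma 2.1 there is a $\gamma\in(0,1)$, not depending on $A$, such that the first $\lceil\gamma n\rceil$ columns are linearly independent with probability tending to one. In that case $\operatorname{rank}G_p\ge\gamma p$ for all $p\le n$.

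Take $x=2\operatorname{tr}G_p/(\gamma p)$. At most $\gamma p/2$ eigenvalues exceed $x$, so $\Pi_{p,x}$ has rank at least $\gamma p/2$. By Lemma 2.2, the squared length in (2.9) is at least $\gamma p/4$ throughout the range, except with probability $\sum_{p>N}Ce^{-cp}\to0$. Therefore

$$nL_p\ge\frac{\gamma^2p^2}{8\operatorname{tr}G_p}\ge\frac{\gamma^2\sqrt A}{8\Lambda}N .$$

The last expression is at least $N$, except with probability $24/(\gamma^2\sqrt A)$. Let $n\to\infty$, then $A\to\infty$, and then $\theta\to0$. ∎

From now on, unless stated otherwise, $k$ is a minimizer in (1.3) and $N=nr_n=n\sigma_k^2+k$. Since $\sigma_p\to0$, we have $r_n\to0$, so $N/n\to0$ and $\sigma_k\to0$. Since all $\sigma_p$ are positive, $k\to\infty$, and hence $N\to\infty$.

Apply Lemma 2.1 to the span of $f$ and the first $\lfloor\gamma n\rfloor-1$ regressors. For any $\theta>0$ and any random $p=o_P(n)$, (2.1) shows that with probability tending to one,

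$$(1-\eta-\theta)\,nL_p\le B_p+W_p. \tag{2.10}$$

If $\eta<1$, then $H_k$ has rank $k$ with probability tending to one. So $W_k\ge k-o_P(N)$ by Lemma 2.2. Also $E|\boldsymbol\delta_k|^2+k=N$. Under the hypotheses of Lemma 2.3(b), Lemma 2.5 therefore applies, and in particular $\hat p=o_P(n)$. With (2.10), this gives

$$(1-\eta)\,nL_{\hat p}\le|\boldsymbol\delta_k|^2+k+o_P(N). \tag{2.11}$$

*Proof of Theorem 1.1.* Since $\eta=0$, the variables $\delta_k^2/\sigma_k^2$ are uniformly integrable. By (2.2),

$$|\boldsymbol\delta_k|^2/(n\sigma_k^2)\to1\quad\text{in }L_1. \tag{2.12}$$

*Claim (a).* By (2.10), (2.12) and Lemma 2.3(a), $nL_k\le(1+o_P(1))N$. With Lemma 2.6, this shows that both $L_k/r_n$ and $L_{\tilde p}/r_n$ tend to $1$ in probability.

*Claim (b).* By (2.11) and (2.12), $nL_{\hat p}\le(1+o_P(1))N$. Lemma 2.6 supplies the opposite inequality. ∎

Suppose instead that $\sigma_k=0$ for some fixed $k$. Then Lemma 2.5 and (2.10) give $nL_{\hat p}=o_P(N)$ for every sequence $N\to\infty$ with $N=o(n)$. Thus $L_{\hat p}=O_P(1/n)$, as stated in Section 1.

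Theorem 1.2 requires a regressor whose mean square is underestimated by the sample.

**Lemma 2.7.** Suppose $1-\eta<v<1$, and let $X_1,\dots,X_m$ be orthonormal in $\mathcal H$. There are unit vectors $\psi_n\in\mathcal H$, orthogonal to these, such that the Gram matrix of $X_1,\dots,X_m,\psi_n$ in a sample of size $n$ converges in probability to $\operatorname{diag}(1,\dots,1,v)$.

*Proof.* For any event $A$, $E\{g^2;A\}\le KP(A)+E\{g^2;g^2>K\}$. So for any unit vectors $g_n\in\mathcal H$,

$$P(A_n)\to0\quad\text{implies}\quad\limsup E\{g_n^2;A_n\}\le\eta. \tag{2.13}$$

Choose a unit $\zeta\in\mathcal H$ orthogonal to $X_1,\dots,X_m$, and let $F$ be the span of these $m+1$ vectors. By (1.4), there are unit $g_n\in\mathcal H$ such that $E\{g_n^2;A_n\}\to\eta$, where $A_n=\{g_n^2>n^2\}$. Note that $P(A_n)\le n^{-2}$.

The square of the projection of $g_n$ on $F$ is at most $\zeta^2+\sum_{j\le m}X_j^2$, so its integral over $A_n$ tends to zero. Subtract that projection and normalize, getting a unit vector $\varphi_n\perp F$ for large $n$. The normalizing factor is at least $1$, so $\liminf E\{\varphi_n^2;A_n\}\ge\eta$. By (2.13), the limit is $\eta$.

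If $P(A_n')\to0$, apply (2.13) to $\varphi_n$ and $A_n\cup A_n'$, to see that $E\{\varphi_n^2;A_n'\setminus A_n\}\to0$. Hence the sequence $\varphi_n^21_{A_n^c}$ is uniformly integrable, with means tending to $1-\eta$. With probability at least $1-1/n$, no observation falls in $A_n$. So (2.2) gives $|\boldsymbol\varphi_n|^2/n\to1-\eta$ in probability.

For fixed $g\in F$, the products $g\varphi_n$ have mean $0$, and are uniformly integrable by the Schwarz inequality. So $\langle\mathbf g,\boldsymbol\varphi_n\rangle/n\to0$ in probability. Now take $a=(1-v)/\eta$ and $\psi_n=\sqrt{1-a}\,\zeta+\sqrt a\,\varphi_n$. ∎

*Proof of Theorem 1.2.*

*Claim (a).* Choose $\kappa'>\kappa$ and $v$ with $1-\eta<v<1/\kappa'$. Let $e_1,e_2,\dots$ be dense in $\mathcal H$. Begin with any unit vector $X_1$, with $\beta_1=0$, and with $n_0=1$.

At stage $\nu=1,2,\dots$, suppose $d$ regressors have been chosen. Put $m=m_\nu=(\nu+1)d$. Extend the list to orthonormal $X_1,\dots,X_m$ whose span contains $e_\nu$, and give the new regressors coefficient $0$. Choose $n=n_\nu$ so large that:

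- the Gram matrix in Lemma 2.7 is within $1/\nu$ of its limit in operator norm, with probability at least $1-1/\nu$;
- $\kappa'm_\nu/n_\nu\le2^{-\nu}/n_{\nu-1}$.

End the stage by setting $X_{m+1}=\psi_n$ and $\beta_{m+1}=(\kappa'm/n)^{1/2}$.

The result is an orthonormal basis of $\mathcal H$ and a square-summable $\beta$, with all $\sigma_p>0$. Along the sample sizes $n_\nu$,

$$m\to\infty,\qquad d/m\to0,\qquad m/n\to0,\qquad n\sigma_{m+1}^2\le1.$$

Since $\delta_d=\beta_{m+1}X_{m+1}+\delta_{m+1}$,

$$B_d\le|\boldsymbol\delta_d|^2=\kappa'vm+o_P(m).$$

Use Lemma 2.5 with $k=d$ and $N=m$; its condition on $W_k$ holds because $d=o(m)$. It gives $\hat p\le\kappa'vm+o_P(m)$. As $\kappa'v<1$, we have $\hat p\le m$ with probability tending to one, and then

$$nL_{\hat p}\ge n\sigma_m^2\ge\kappa'm. \tag{2.14}$$

Compare this with the choice $p=m+1$, which shows at once that $nr_n\le m+2$. Let $\mathbf X$ be the corresponding $n\times p$ design matrix. With probability tending to one, $G_p$ is invertible, and the error in the first $p$ coefficients is $(nG_p)^{-1/2}(\xi+\xi')$, where

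$$\xi=(nG_p)^{-1/2}\mathbf X^T\boldsymbol\epsilon,\qquad\xi'=(nG_p)^{-1/2}\mathbf X^T\boldsymbol\delta_p .$$

Here $|\xi'|\le|\boldsymbol\delta_p|=O_P(1)$, and $|\xi|^2=W_p\le m+o_P(m)$ by Lemma 2.3(a). Given the design, the last coordinate $\xi_p$ has mean $0$ and variance $1$. Since $G_p-\operatorname{diag}(1,\dots,1,v)\to0$ in operator norm, in probability,

$$\xi^TG_p^{-1}\xi\le(1+o_P(1))(|\xi|^2+\xi_p^2/v)\le m+o_P(m).$$

Consequently $nL_{\tilde p}\le nL_{m+1}\le m+o_P(m)$. With (2.14), this proves the claim.

*Claim (b).* Apply Markov's inequality to (2.11), using $E|\boldsymbol\delta_k|^2+k=nr_n$. ∎

For Theorem 1.3, nearly singular designs must be controlled all the way up to $p=n/2$.

**Lemma 2.8.** Assume (1.7), and let $n\ge4$. Let $V\subset\mathcal H$ have dimension $d\le n/2+1$, and put

$$\mu=\min_{g\in V,\ \|g\|=1}\ \frac1n\sum_{i=2}^ng_i^2 .$$

Then $P\{\mu\le t^2\}\le(C_1t)^{\alpha n/8}$ for $t>0$, where $C_1$ depends only on $C_0$ and $\alpha$. With $\lambda_0=(2C_1)^{-2}$, for all large $n$,

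$$E\{\mu^{-1};\ \mu\le\lambda_0\}\le Ce^{-cn}.$$

*Proof.* Let $x_2,\dots,x_n\in\mathbb R^d$ be the rows of sample values of an orthonormal basis of $V$. By (1.7), they span $\mathbb R^d$ almost surely. So $\ell(u)=\sum_i|\langle x_i,u\rangle|$ is a norm.

Euclidean length attains its maximum over $\{\ell\le1\}$ at an extreme point $u$. The rows orthogonal to $u$ must span a space of dimension $d-1$. Otherwise their orthogonal complement has dimension at least two, and $\ell$ is linear near $u$ on that complement. Then $\ell$ is constant on a segment with midpoint $u$, contrary to extremality. Thus the minimum of $\ell$ on the unit sphere is attained at the unit normal $u_I$ to some set $I$ of $d-1$ linearly independent rows.

If $\mu\le t^2$, the Schwarz inequality shows that $\ell(u_I)\le tn$ for some such $I$. At most $n/8$ rows can then have $|\langle x_i,u_I\rangle|>8t$. There are $n-d\ge n/4$ rows outside $I$, so at least $n/8$ of them have $|\langle x_i,u_I\rangle|\le8t$.

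For fixed $I$, the rows outside $I$ are independent of $u_I$. There are at most $4^n$ ways to choose $I$ and the set of small rows. Hence

$$P\{\mu\le t^2\}\le4^n\,[C_0(8t)^\alpha]^{n/8},$$

the bound being trivial if the bracket exceeds $1$. This is the first assertion. Splitting at the levels $4^{-j}\lambda_0$ now gives

$$E\{\mu^{-1};\mu\le\lambda_0\}\le\lambda_0^{-1}\sum_{j\ge1}(4\cdot2^{-\alpha n/8})^j,$$

which proves the second. ∎

*Proof of Theorem 1.3.* The proof of Theorem 1.1 shows that $nL_k/N$ and $nL_{\hat p}/N$ tend to $1$ in probability. We bound each by a uniformly integrable sequence plus a term tending to zero in $L_1$. Their means must then tend to $1$.

Let $V$ be the span of $f,Z_1,\dots,Z_{\lfloor n/2\rfloor}$, and let $\lambda$ be the minimum of $|\mathbf g|^2/n$ over unit $g\in V$. For all $p\le n/2$,

$$nL_p\le(B_p+W_p)/\lambda\le(|\mathbf f|^2+|\boldsymbol\epsilon|^2)/\lambda. \tag{2.15}$$

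Define $\mu_i$ as in Lemma 2.8, but omitting observation $i$. Then $\mu_i\le\lambda$, and $\mu_i$ is independent of that observation. Therefore

$$E\{(|\mathbf f|^2+|\boldsymbol\epsilon|^2)/\lambda;\ \lambda\le\lambda_0\}\le\sum_i(\|f\|^2+1)E\{\mu_i^{-1};\mu_i\le\lambda_0\}\to0 .$$

By (2.15), it remains to find bounds of the stated kind for $(B_p+W_p)/N$, with $p=k$ and $p=\hat p$. Take $\theta=1/20$ and $\Delta=\Delta_\theta$. Recall that $k\le N$, $n\sigma_k^2\le N$, and $E\Delta/N\to0$.

For $p=k$, use $B_k+W_k\le|\boldsymbol\delta_k|^2+2k+\Delta$, together with (2.12).

For $p=\hat p$, note that $s\ge|(I-H_k)(\boldsymbol\epsilon+\mathbf f)|^2/n$, where the projection has rank at least $n-k=n-o(n)$. By Lemma 2.2, the event $s<1-\theta$ has conditional probability at most $Ce^{-cn}$, given the design. It follows that

$$E\{|\mathbf f|^2+|\boldsymbol\epsilon|^2;\ s<1-\theta\}\to0,$$

by conditioning for the first term and the Schwarz inequality for the second. On the event $s\ge1-\theta$, (2.7) and (2.8) give

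$$B_{\hat p}+W_{\hat p}\le C\,(|\boldsymbol\delta_k|^2+k+sk+\Delta).$$

For large $n$, we have $s\le4(|\boldsymbol\epsilon|^2+|\boldsymbol\delta_k|^2)/n$, which is uniformly integrable. By (2.12), so is $|\boldsymbol\delta_k|^2/N$. This is the required bound.

Hence $EL_{\hat p}/r_n\to1$ and $EL_k/r_n\to1$. Finally,

$$EL_{\tilde p}\le U_{np^*}-1\le EL_k,$$

and $\liminf EL_{\tilde p}/r_n\ge1$ by Theorem 1.1(a) and Fatou's lemma. ∎

One assertion in the Example remains to be checked.

**Lemma 2.9.** If the $Z_j$ are martingale differences and the $Z_j^2$ are uniformly integrable, then $\eta=0$.

*Proof.* Let $Z_j'$ be $Z_j1\{|Z_j|\le K\}$ minus its conditional mean given the past, and let $Z_j''=Z_j-Z_j'$. Both are martingale difference sequences, with

$$|Z_j'|\le2K,\qquad\|Z_j''\|^2\le\rho(K)=\sup_lE\{Z_l^2;|Z_l|>K\}.$$

Split a unit vector $g=\sum a_jZ_j$ correspondingly, as $g'+g''$. Azuma's inequality gives $Eg'^4\le CK^4$, and orthogonality gives $\|g''\|^2\le\rho(K)$. Since $P\{g^2>x\}\le1/x$,

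$$E\{g^2;g^2>x\}\le CK^2x^{-1/2}+2\rho(K).$$

Let $x\to\infty$, and then $K\to\infty$. ∎
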